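# The Minimax Cost of Correcting Action Noise in Offline Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy learned from trajectories with wrongly recorded actions can remain suboptimal however large the dataset is. This paper determines how much reward must be given up to remove that error during deployment. Suppose that returns lie in $[0,1]$, the horizon is $H$, the data cover the target policy with concentrability $C$, and each action in $A$ is mislabeled with probability at most $c_\eta$. Suppose also that one of $K$ hypotheses, such as noise tensors or inverse dynamics models, links the records to the true actions. Given enough offline data, we obtain regret $O(\sqrt{C\Gamma n\log K}+|A|\log K)$ over $n$ episodes, regardless of the number of states, where

$$\Gamma=\min\Big\{\frac{|A|}{(1-2c_\eta)_+},\ \frac{\sqrt H}{1-c_\eta},\ |A|\sqrt H\Big\}.$$

A lower bound matches the leading term up to $\sqrt{\log n}$ when $c_\eta$ is bounded away from zero. The cost is therefore bounded uniformly in the horizon for $c_\eta<1/2$. It grows as $H^{1/4}$ for $c_\eta\ge1/2$, which includes datasets with no actions at all.

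**Keywords** Reinforcement learning · Action noise · Action-free data · Minimax regret

## 1 Introduction

Model-based offline reinforcement learning (RL) estimates a Markov decision process (MDP) from the trajectories of a behavior policy and plans in the estimate. If the trajectories are recorded correctly, they need only cover one good policy, and the sample complexity is well understood [9, 14].

Li, Gangwani and Ying [10] drew attention to datasets whose actions were logged carelessly, or were never stored and had to be inferred. They bounded the loss of the plug-in policy by a term proportional to $c_\eta/(c_\pi(1-c_\eta))$, where $c_\eta$ is the mislabeling rate and $c_\pi$ is the smallest behavior probability. This term does not shrink with more data. When the noise is unknown, some such loss is unavoidable, because MDPs with different optimal policies can generate identically distributed logs.

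A learned policy is eventually deployed, however, and the agent then knows which actions it takes. The value of a polluted dataset thus depends on how much reward the agent loses while correcting it. We show that this loss is governed by what is unknown about the actions and need not depend on the size of the environment. We also determine its dependence on the horizon, the coverage and the noise level.

### 1.1 Related Works

Several recent papers remove the bias of action noise offline under additional structure. Bian, Zhou and Cui [5] identify the value of a policy when the label, the reward and the next state are conditionally independent, informative proxies of the action. Schur [15] identifies latent actions from sufficiently diverse demonstrators. In our setting, the log need not identify the MDP.

Missing actions are often filled in by an inverse dynamics model, which predicts the action from consecutive states [3, 18]. The sample efficiency of this approach for imitation is studied in [11]. Our aim is to improve on the behavior policy, in stochastic environments where individual actions may be impossible to recover.

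Hybrid RL combines offline data with interaction. The analysis in [17] uses correct labels and a low-rank structure, and [20] treats tabular data from shifted dynamics. Purely online bounds follow from coverability [21], a condition on all policies at once.

The closest work is by Song, Bagnell and Singh [16], who study hybrid RL with state-only offline data. For returns normalized to $[0,1]$, their sample complexity is of order $C^2H^3|A|\log(|\mathcal F||\Pi|)/\epsilon^2$. Here $\mathcal F$ and $\Pi$ are value and policy classes subject to completeness and admissibility assumptions. Their data and coverage requirements are weaker than ours and their function classes differ, so neither result contains the other.

Our algorithm builds on several known ideas. Hypotheses act as bettors, as in [4, 8], in the decision auctions of [12], and in the estimator of [1] for set-valued models. Optimistic hypotheses receive extra weight, as in feel-good Thompson sampling [22]. We also use worst-case Bellman backups [7] and a total-variance argument in the spirit of [2].

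### 1.2 Comparison and Contributions

The analysis of [10] measures the error that action noise causes. We measure the cost of eliminating it, and we need no lower bound on $c_\pi$. To our knowledge, the minimax regret was not previously known for either noisy or missing actions. The contributions are the following.

- We give an algorithm with regret $O(\sqrt{C\Gamma n\log K}+|A|\log K)$ (Theorem 6). With no recorded actions, it reaches accuracy $\epsilon$ in $O(C|A|\sqrt H\log K/\epsilon^2)$ episodes.
- We prove a lower bound that matches in $C$, $|A|$, $H$, $n$, $\log K$ and $c_\eta$ simultaneously, up to $\sqrt{\log n}$, when $c_\eta$ is bounded away from zero (Theorem 7).
- We extend the upper bound to finite datasets (Theorem 8). For an arbitrary unknown confusion matrix with $c_\eta<1/2$, the online cost is independent of the number of states and logarithmic in $H$ (Corollary 9).

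The rate has three regimes.

| Noise level | Order of $\Gamma$ | Regret as $H\to\infty$ |
|---|---|---|
| $c_\eta<1/2$ | $\min\{\lvert A\rvert/(1-2c_\eta),\sqrt H\}$ | bounded |
| $1/2\le c_\eta\le1-1/\lvert A\rvert$ | $\sqrt H/(1-c_\eta)$ | $H^{1/4}$ |
| larger, or no labels | $\lvert A\rvert\sqrt H$ | $H^{1/4}$ |

### 1.3 Contents

Section 2 introduces the model and the hypothesis classes. Section 3 presents the algorithm and proves both bounds when the distribution of the log is known. Section 4 replaces this distribution by finitely many trajectories. Section 5 discusses the limits of the results.

## 2 Preliminaries

For a measure $P$ on a finite set, write $Pf=\sum_yP(y)f(y)$. For probability distributions, let $d_{\rm H}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard inequalities $\|P-P'\|_1\le2d_{\rm H}(P,P')$ and $d_{\rm H}^2(P,P')\le{\rm KL}(P\|P')$.

### 2.1 Finite-Horizon MDPs with Action Noise

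The time step is part of the state. The finite state space $S$ is thus a disjoint union of layers $S_1=\{s_1\},S_2,\dots,S_H$, followed by a terminal state $s_{H+1}$. The action set $A$ is finite, with $|A|\ge2$.

Action $a$ at state $s$ produces an *outcome* $y=(r,s')$, consisting of a reward $r\ge0$ and a state in the next layer. The outcome has distribution $P_{sa}$ on a known finite set $Y_s$. The return $R=\sum_hr_h$ is at most $1$ almost surely under every policy. Problems with per-step rewards in $[0,1]$ are included after division by $H$.

For a Markov policy $\pi$, let $v^\pi$ be its value function, let $J(\pi)=v^\pi_{s_1}$, and let $d^\pi_{sa}$ be the probability of visiting $(s,a)$.

The log is generated by an unknown Markov behavior policy $\bar\pi$, which visits $s$ with probability $\mu_s$. Following [10], action $a$ at state $s$ is recorded as label $z\in A$ with probability $\eta_{saz}$, independently of the outcome. The tensor $\eta$ is unknown and satisfies $\eta_{saa}\ge1-c_\eta$ for a known $c_\eta\in[0,1]$. A record $(z,y)$ at $s$ has distribution $Q_s$, given by

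$$Q_{sz}(y)=\sum_a\bar\pi_{sa}\eta_{saz}P_{sa}(y).\tag{1}$$

For a function $f$ of the outcome, $Q_sf=\sum_zQ_{sz}f$. Missing actions correspond to $c_\eta=1$ and a constant label.

After receiving the log, the learner plays $n$ episodes with returns $R_1,\dots,R_n$. It observes its own actions and their outcomes, and it has no access to the old logger. For a given $C\ge1$, define

$$J_C=\sup\{J(\pi):d^\pi_{sa}\le C\mu_s\bar\pi_{sa}\text{ for all }s,a\},\qquad {\rm Reg}_n=nJ_C-\mathbb E\sum_{t=1}^nR_t.\tag{2}$$

A policy satisfying the constraint in (2) is called *covered*. Under the usual single-policy concentrability assumption [14], an optimal policy is covered and ${\rm Reg}_n$ is the ordinary regret.

Finally, with $1/0=\infty$, put

$$\Lambda=\frac1{(1-2c_\eta)_+},\qquad\kappa=\min\Big\{|A|,\frac1{1-c_\eta}\Big\},\qquad\Gamma=\min\{|A|\Lambda,\ \kappa\sqrt H\}.$$

### 2.2 Hypotheses

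An *explanation* at state $s$ is a triple $e=(\pi^e,\eta^e,P^e)$. It consists of a distribution on $A$, a stochastic matrix with diagonal at least $1-c_\eta$, and distributions $P^e_a$ on $Y_s$. It determines a record distribution $Q^e$ through (1).

A *hypothesis* $j$ specifies a compact set $E_{js}$ of explanations at each state. The learner has $K\ge2$ hypotheses. We assume that one of them, $j^\star$, contains the true explanation at every state.

A hypothesis may say little about the MDP by itself. It only has to determine the effects of the logged actions once the log is given. For $L\ge1$ and $\delta\ge0$, call the class *$(L,\delta)$-stable* if

$$\pi^e_a\|P^e_a-P^{e'}_a\|_1\le L\,d_{\rm H}(Q^e,Q^{e'})+\delta\qquad\text{for all }j,s,a\text{ and }e,e'\in E_{js}.\tag{3}$$

The next lemma gives three examples. The first uses the usual inversion of a confusion matrix [13]. The second is related to identifiability in biased sampling models [19].

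**Lemma 1** *The following classes are stable.*

1. *Noise tensors. Suppose $c_\eta<1/2$ and, within each $E_{js}$, corresponding rows of the matrices $\eta^e$ differ by at most $\sigma$ in $\ell_1$. The class is $(4\Lambda,2\Lambda\sigma)$-stable.*
2. *Inverse dynamics. Suppose that for each $j,s$ there are probability vectors $(g_a(y))_{a\in A}$ such that $P^e_a(y)=g_a(y)\sum_{a'}P^e_{a'}(y)$ for all $e\in E_{js}$. The class is $(3,0)$-stable.*
3. *Transition models. If $P^e$ is constant on each $E_{js}$, the class is $(1,0)$-stable.*

In the second example, $g_a(y)$ is the posterior probability of a uniformly chosen action given its outcome. It need not predict the action accurately.

**Proof** For the first claim, diagonal dominance gives, for every $u\in\mathbb R^A$,

$$\|(\eta^e)^\top u\|_1\ge\sum_a(2\eta^e_{aa}-1)|u_a|\ge\|u\|_1/\Lambda.\tag{4}$$

Put $F^e(a,y)=\pi^e_aP^e_a(y)$. Then $\|(\eta^e)^\top(F^e-F^{e'})\|_1\le\|Q^e-Q^{e'}\|_1+\sigma$. Since $|\pi^e_a-\pi^{e'}_a|\le\|F^e-F^{e'}\|_1$, we obtain

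$$\pi^e_a\|P^e_a-P^{e'}_a\|_1\le2\|F^e-F^{e'}\|_1\le2\Lambda\big(2d_{\rm H}(Q^e,Q^{e'})+\sigma\big).$$

For the second claim, put $m=\sum_aP^e_a$ and $\gamma=\sum_a\pi^e_ag_a$, and define $m',\gamma'$ from $e'$. The outcome marginals of $Q^e$ and $Q^{e'}$ are $\gamma m$ and $\gamma'm'$. By Cauchy–Schwarz and $\sqrt{\gamma\gamma'}\le(\gamma+\gamma')/2$,

$$\sum_{z,y}\sqrt{Q^e_z(y)Q^{e'}_z(y)}\le\sum_y\sqrt{\gamma\gamma'mm'}\le\sum_a\frac{\pi^e_a+\pi^{e'}_a}2\sum_y\sqrt{P^e_a(y)P^{e'}_a(y)}.$$

Hence $\pi^e_a\,d_{\rm H}^2(P^e_a,P^{e'}_a)\le2d_{\rm H}^2(Q^e,Q^{e'})$, which gives (3) with $L=2\sqrt2\le3$. The third claim is immediate. □

## 3 Infinite-Sample Analysis

The algorithm takes two inputs from the log. The first is a distribution of logged trajectories with returns at most $1$. We denote its visitation probabilities by $\hat\mu_s$ and its record distributions by $\hat Q_s$. The second is a family of compact sets $\hat E_{js}\subseteq E_{js}$ of retained explanations. A hypothesis with an empty retained set is discarded.

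In the infinite-sample setting, take $\hat\mu=\mu$ and $\hat Q=Q$. Retain the explanations with $Q^e=Q_s$ if $\mu_s>0$, and all explanations otherwise.

To reuse the proofs in Sect. 4, we assume only the following two conditions.

- **(C1)** The true explanation belongs to $\hat E_{j^\star s}$ for every $s$.
- **(C2)** For each $s$ with $\hat\mu_s>0$, there is $\varepsilon_s\ge0$ such that, for all $j,a$ and $e,e'\in\hat E_{js}$,
$$\|Q^e-\hat Q_s\|_1\le\varepsilon_s,\qquad\pi^e_a\|P^e_a-P^{e'}_a\|_1\le\varepsilon_s.$$

Write $\bar\varepsilon=\sum_s\hat\mu_s\varepsilon_s$. For an $(L,0)$-stable class with infinite samples, $\bar\varepsilon=0$.

### 3.1 Algorithm

Each hypothesis bids on the actions that it expects to outperform a proposed state value. The value is raised for as long as the total bid on some action is at least a small threshold $\theta\in(0,1/(8|A|)]$.

The algorithm maintains a probability vector $w$ over the retained hypotheses, initially uniform. Each episode has three steps.

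**Step 1: planning.** Set $V(s_{H+1})=0$ and work backward through the layers. At state $s$, put $X(y)=\min\{1,r+V(s')\}$ and define

$$f_{jsa}(v,b)=\min_{e\in\hat E_{js}}P^e_a\big[(X-v)-b(X-v)^2\big],$$

$$b_{jsa}(v)=\max\big(\{0\}\cup\{b\in[0,\tfrac12]:f_{jsa}(v,b)\ge0\}\big),$$

$$V(s)=\max\Big\{v\in[0,1]:\max_a\sum_jw_jb_{jsa}(v)\ge\theta\Big\}.\tag{5}$$

The function $f_{jsa}$ is continuous, so the bid $b_{jsa}$ is upper semicontinuous. Also $b_{jsa}(0)=1/2$. The maximum in (5) therefore exists.

Let $\pi(s)$ be an action whose total bid at $V(s)$ is at least $\theta$. Define the residual $x_s(y)=X(y)-V(s)\in[-1,1]$.

**Step 2: play and settlement.** Follow $\pi$ for the whole episode. Give hypothesis $j$ initial wealth $W_j=w_j$, and put $\alpha=\theta/4$. At the current state $s$, let $b_j=b_{js\pi(s)}(V(s))$.

If $\sum_jW_jb_j<\alpha$, freeze all wealths for the rest of the episode. Otherwise, after observing the outcome $y$, set

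$$W_j\leftarrow W_j\big(1+\lambda b_jx_s(y)\big),\qquad\text{where }\lambda=\frac{\alpha}{\sum_iW_ib_i}\le1.\tag{6}$$

**Step 3: reweighting.** Compute the improvement over $V$ that each hypothesis still claims:

$$D_{jsa}=\Big(\max_{e\in\hat E_{js}}\pi^e_a\Big)\Big(\min_{e\in\hat E_{js}}P^e_ax_s\Big)_+,\qquad G_j=\min\Big\{1,\ C\sum_s\hat\mu_s\sum_aD_{jsa}\Big\}.$$

The next weights are proportional to $\sqrt{w_jW_j}\,e^{\alpha G_j/2}$, where $W_j$ is the final wealth.

### 3.2 Upper Bound

Write $\bar G=\sum_jw_jG_j$, and use a superscript $t$ for the episode. The first lemma bounds the amount by which $V(s_1)+G_{j^\star}$ can overstate the return. It has no dependence on the horizon.

**Lemma 2** *Under* (C1),

$$\mathbb E\sum_{t=1}^n\big(V^t(s_1)+G^t_{j^\star}-R_t\big)\le\frac{8\log K}\theta+2\,\mathbb E\sum_{t=1}^n\bar G^t.$$

**Proof** Fix an episode and put $\tilde w_j=w_je^{\alpha G_j}$. The normalizing constant in Step 3 is

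$$Z=\frac12\sum_j\tilde w_j+\frac12\sum_jW_j-\frac12\sum_j\big(\sqrt{\tilde w_j}-\sqrt{W_j}\big)^2.\tag{7}$$

Since $\alpha G_j\in[0,1]$, we have $\sum_j\tilde w_j\le1+2\alpha\bar G$.

Let $\tau$ be the step at which the wealths are frozen, with $\tau=H+1$ if this never happens. Each update (6) changes the total wealth by exactly $\alpha x_s(y)$. Because $x_s(y)\le r+V(s')-V(s)$, telescoping gives

$$\sum_jW_j\le1+\alpha\big(R-V(s_1)+\mathbf 1_{\tau\le H}\big).$$

If $\tau\le H$, the bids at step $\tau$ satisfy $\sum_jb_j\tilde w_j\ge4\alpha$ and $\sum_jb_jW_j<\alpha$. Using $b_j\le1/2$ and the triangle inequality in the weighted $\ell_2$ norm,

$$\sum_j\big(\sqrt{\tilde w_j}-\sqrt{W_j}\big)^2\ge2\sum_jb_j\big(\sqrt{\tilde w_j}-\sqrt{W_j}\big)^2\ge2\big(2\sqrt\alpha-\sqrt\alpha\big)^2=2\alpha.$$

The last term of (7) thus pays for the indicator. In either case,

$$\log Z\le Z-1\le\frac\alpha2\big(R-V(s_1)\big)+\alpha\bar G.\tag{8}$$

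Now consider one update of the wealth of $j^\star$, with bid $b$ on action $a=\pi(s)$. If $b>0$, then (C1) implies $P_{sa}[x_s-bx_s^2]\ge0$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, and $\lambda\le1$ is fixed before the outcome,

$$P_{sa}\log(1+\lambda bx_s)\ge\lambda b\,P_{sa}[x_s-\lambda bx_s^2]\ge0.$$

If $b=0$, the wealth is unchanged. Hence $\mathbb E\log(W_{j^\star}/w_{j^\star})\ge0$.

Step 3 increases $\log w_{j^\star}$ by $\frac12\log(W_{j^\star}/w_{j^\star})+\frac\alpha2G_{j^\star}-\log Z$. By (8), the expected increase is at least

$$\mathbb E\Big[\frac\alpha2\big(V(s_1)+G_{j^\star}-R\big)-\alpha\bar G\Big].$$

The total increase over all episodes is at most $\log K$. Summing and dividing by $\alpha/2=\theta/8$ proves the lemma. □

The second lemma shows that the same quantity is optimistic.

**Lemma 3** *Under* (C1) *and* (C2), *in every episode*

$$J_C\le V(s_1)+G_{j^\star}+C\big(|A|\bar\varepsilon+\|\mu-\hat\mu\|_1\big).$$

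**Proof** The claim is trivial if $G_{j^\star}=1$, so assume $G_{j^\star}<1$. Let $\pi'$ be a covered policy, and put $\Delta(s)=(v^{\pi'}_s-V(s))_+$.

Along its trajectories, $r+v^{\pi'}_{s'}\le1$ almost surely. Therefore $r+v^{\pi'}_{s'}\le X(y)+\Delta(s')$. At every state that $\pi'$ can reach, the Bellman equation gives

$$\Delta(s)\le\sum_a\pi'_{sa}\big[(P_{sa}x_s)_++P_{sa}\Delta\big].$$

Unrolling this inequality and using coverage,

$$J(\pi')-V(s_1)\le\sum_{s,a}d^{\pi'}_{sa}(P_{sa}x_s)_+\le C\sum_s\mu_s\sum_a\bar\pi_{sa}(P_{sa}x_s)_+.$$

The inner sum is at most $1$, so replacing $\mu$ by $\hat\mu$ costs at most $C\|\mu-\hat\mu\|_1$. Finally, apply (C2) with $e$ the true explanation and $e'$ the minimizer in $D_{j^\star sa}$. This gives $\bar\pi_{sa}(P_{sa}x_s)_+\le D_{j^\star sa}+\varepsilon_s$ whenever $\hat\mu_s>0$. □

It remains to bound $\bar G$. Define the *strict bids*

$$\beta_{jsa}=\sup\big(\{0\}\cup\{b\in[0,\tfrac12]:f_{jsa}(V(s),b)>0\}\big).$$

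They satisfy

$$\sum_jw_j\beta_{jsa}\le\theta\qquad\text{for all }s,a.\tag{9}$$

Indeed, if $V(s)=1$, then $x_s\le0$ and all strict bids vanish. Otherwise, continuity gives $\liminf_{v\downarrow V(s)}b_{jsa}(v)\ge\beta_{jsa}$, and (9) follows from the maximality in (5). Continuity also gives

$$\beta_{jsa}<\tfrac12\quad\Longrightarrow\quad f_{jsa}(V(s),b)\le0\ \text{ for all }b\in[\beta_{jsa},\tfrac12].\tag{10}$$

Every retained hypothesis, true or false, explains the log as a mixture of its own actions. If $V$ drifted upward along the log, all hypotheses would therefore bid on something, contradicting (9). The next lemma makes this quantitative.

**Lemma 4** *Under* (C2), *if $|A|\bar\varepsilon\le1$, then in every episode*

$$\sum_s\hat\mu_s\hat Q_sx_s^2\le16,\qquad\sum_s\hat\mu_s\sum_z|\hat Q_{sz}x_s|\le13.$$

**Proof** Fix $s$ with $\hat\mu_s>0$, and put $\varphi=x_s-x_s^2/4$, so that $|\varphi|\le5/4$. By (9), $\sum_jw_j\sum_a\beta_{jsa}\le|A|\theta\le1/8$. Some $j$ therefore has $\beta_{jsa}<1/4$ for every $a$.

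Fix any $e\in\hat E_{js}$. For each $a$, (10) provides $e'\in\hat E_{js}$ with $P^{e'}_a\varphi\le0$. By (C2), $\pi^e_aP^e_a\varphi\le\frac54\varepsilon_s$. Since $\eta^e$ is stochastic, another use of (C2) gives

$$\sum_z(\hat Q_{sz}\varphi)_+\le\sum_a(\pi^e_aP^e_a\varphi)_++\tfrac54\varepsilon_s\le\tfrac54(|A|+1)\varepsilon_s\le2|A|\varepsilon_s.\tag{11}$$

Put $I_2=\sum_s\hat\mu_s\hat Q_sx_s^2$ and $I_\pm=\sum_s\hat\mu_s\sum_z(\hat Q_{sz}x_s)_\pm$. Summing (11) yields $I_+\le I_2/4+2$.

Along a logged trajectory, write $V_h=V(s_h)$, $X_h=X(y_h)$ and $x_h=X_h-V_h$. We have $V_{h+1}\le X_h\le V_{h+1}+r_h$. Thus $\sum_hx_h\ge-1$, and taking expectations gives $I_-\le I_++1$. Moreover,

$$\sum_hx_h^2=\sum_h(X_h^2-V_h^2)-2\sum_hV_hx_h,\qquad\sum_h(X_h^2-V_h^2)\le\sum_h(X_h^2-V_{h+1}^2)\le2\sum_hr_h\le2.$$

Taking expectations and using $0\le V\le1$, we get $I_2\le2+2I_-\le8+I_2/2$. Consequently $I_2\le16$, $I_+\le6$ and $I_-\le7$. □

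The noise level enters in the following bound.

**Lemma 5** *Under the assumptions of Lemma 4, $\bar G\le44\,C\Gamma\theta$.*

**Proof** For $\hat\mu_s>0$, define

$$u_{sa}=\max_j\max_{e\in\hat E_{js}}\pi^e_a\big(P^e_ax_s^2+2|P^e_ax_s|\big).$$

We first claim that $D_{jsa}\le\beta_{jsa}(u_{sa}+\varepsilon_s)$. Let $e$ maximize $\pi^e_a$ over $\hat E_{js}$. If $\beta_{jsa}=1/2$, then $D_{jsa}\le\pi^e_a|P^e_ax_s|\le\beta_{jsa}u_{sa}$. Otherwise, (10) provides $e'\in\hat E_{js}$ with $P^{e'}_ax_s\le\beta_{jsa}P^{e'}_ax_s^2$. By (C2),

$$D_{jsa}\le\beta_{jsa}\pi^e_aP^{e'}_ax_s^2\le\beta_{jsa}\big(\pi^e_aP^e_ax_s^2+\varepsilon_s\big).$$

This proves the claim. Together with (9), it gives

$$\bar G\le C\theta\,\Phi,\qquad\Phi=\sum_s\hat\mu_s\sum_a(u_{sa}+\varepsilon_s).$$

We bound $\Phi$ in two ways.

First, the expression maximized in $u_{sa}$ is at most $3\pi^e_aP^e_a|x_s|$. By (1), both $\pi^e_aP^e_a\le\sum_zQ^e_z$ and $(1-c_\eta)\pi^e_aP^e_a\le Q^e_a$ hold pointwise. Using whichever is better, together with (C2),

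$$\sum_au_{sa}\le3\kappa\big(\hat Q_s|x_s|+|A|\varepsilon_s\big).$$

Since $\sum_s\hat\mu_s=H$, Cauchy–Schwarz and Lemma 4 give $\sum_s\hat\mu_s\hat Q_s|x_s|\le4\sqrt H$. Hence

$$\Phi\le3\kappa(4\sqrt H+1)+1\le16\kappa\sqrt H.$$

Second, suppose $c_\eta<1/2$. Applying (4) to the vector $(\pi^e_aP^e_ax_s)_a$ shows that $\pi^e_a|P^e_ax_s|\le\Lambda\sum_z|Q^e_zx_s|$. Therefore

$$u_{sa}+\varepsilon_s\le\hat Q_sx_s^2+2\Lambda\sum_z|\hat Q_{sz}x_s|+(2\Lambda+2)\varepsilon_s.$$

Lemma 4 now gives $\Phi\le|A|(16+26\Lambda)+2\Lambda+2\le44|A|\Lambda$. □

Combining these lemmas gives the main upper bound.

**Theorem 6** *Run the algorithm with*

$$\theta=\min\Big\{\frac1{8|A|},\ \sqrt{\frac{\log K}{11\,nC\Gamma}}\Big\}.$$

*For an $(L,0)$-stable class in the infinite-sample setting,*

$${\rm Reg}_n\le54\sqrt{C\Gamma n\log K}+64|A|\log K.\tag{12}$$

*For any fixed input satisfying* (C1) *and* (C2), *the same bound holds with the additional term $nC(|A|\bar\varepsilon+\|\mu-\hat\mu\|_1)$.*

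**Remark 1** A uniformly chosen one of the $n$ deployed policies has expected suboptimality ${\rm Reg}_n/n$ relative to $J_C$. This gives the episode count stated in Sect. 1.2. The log is essential for such a bound. Without it, even $K$ complete models can force regret of order $\min\{n,K\}$, by hiding the reward at one of $K$ leaves of a tree.

**Proof** It suffices to prove the last statement. If $|A|\bar\varepsilon>1$, it follows from ${\rm Reg}_n\le n$. Otherwise, Lemmas 2, 3 and 5 give

$${\rm Reg}_n\le\frac{8\log K}\theta+88\,nC\Gamma\theta+nC\big(|A|\bar\varepsilon+\|\mu-\hat\mu\|_1\big).$$

Substitute $\theta$ and use $16\sqrt{11}<54$. □

### 3.3 Lower Bound

The factor $\sqrt H$ in Lemma 5 bounds the total movement of the values along a logged trajectory. A random walk attains this order, and we use one to show that the factor $\Gamma$ is necessary.

**Theorem 7** *Let $|A|\ge3$, $K\ge2$ and $0<c_\eta\le1$. Suppose*

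$$C\ge112|A|/c_\eta,\qquad H\ge2\log_2C+4,\qquad C\Gamma\log K\le n\le K.$$

*If $c_\eta\ge2/3$, the first condition may be replaced by $C\ge14$. There is a family of at most $K$ instances $(P,\bar\pi,\eta)$ on a common state space, all with the same log distribution, noise level at most $c_\eta$, and a covered optimal policy, such that every learner suffers*

$${\rm Reg}_n\ge\frac1{2000}\sqrt{\frac{c_\eta\,C\,\Gamma\,n\log K}{\log n}}\tag{13}$$

*on some member. This holds even if the learner knows the family and the log distribution.*

**Remark 2** The family gives a class of at most $K$ hypotheses of each applicable type in Lemma 1. If $C\ge112|A|/c_\eta$ or $c_\eta=1$, the first term of (12) dominates the second in this range of $n$. The bounds (12) and (13) then differ by a factor $O(\sqrt{\log n/c_\eta})$.

**Proof** *Parameters.* Write $A=\{0,1,\dots,|A|-1\}$. We distinguish two cases.

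- If $c_\eta<2/3$, put $c=\min\{c_\eta,1/2\}$, $k=|A|-2$, $p=c/(8k)$ and $q=(1-2c)/(8k)$.
- If $c_\eta\ge2/3$, put $k=\lfloor\kappa\rfloor-2$, $p=1/2$ and $q=0$.

Let $\ell=\lfloor\min\{\sqrt{H/2},1/(2q)\}\rfloor\ge1$. Then

$$c_\eta\Gamma/96\le pk\ell\le\Gamma.\tag{14}$$

To check this in the first case, put $\Gamma_0=\min\{\sqrt H,|A|\Lambda\}$. We have $\Gamma_0/3\le\ell\le4\Gamma_0$, $\Gamma_0\le\Gamma\le3\Gamma_0$, and $3c_\eta/32\le pk\le1/16$. In the second case, use $\Gamma=\kappa\sqrt H$, $\kappa/4\le k\le\kappa$, and $\sqrt H/3\le\ell\le\sqrt H$.

The assumptions imply $Cp\ge7$ and $C\Gamma\ge64$. Let $U\ge1$ be the largest power of two not exceeding $Cp/7$, and set

$$T=Uk\ell,\qquad m=\Big\lfloor\frac{\log K}{\log n}\Big\rfloor,\qquad M=\Big\lceil\ell\sqrt{\frac n{mT}}\Big\rceil,\qquad B=UkM.$$

By (14), $c_\eta C\Gamma/1344\le T\le C\Gamma/7$. Also $1\le m\le\log K$, so $n/m\ge C\Gamma\ge7T$. It follows that

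$$\ell\le M\le2\ell\sqrt{\frac n{mT}},\qquad8\le\sqrt{\frac{Tn}m}\le B\le2\sqrt{\frac{Tn}m}\le n.\tag{15}$$

*The MDPs.* The first transition selects one of $m$ contexts uniformly. The agent then selects one of $U$ branches through a binary tree, in which action $1$ goes right and all other actions go left.

Next comes a walk of $\ell^2$ steps. Its position $\xi$ starts at $0$ and is absorbed at $\pm\ell$. The state records the context, the branch, the position, and a tag drawn afresh and uniformly from $\{1,\dots,M\}$ at every step. After the walk, the position stays fixed. The only reward is paid at step $H$ and equals

$$\frac34+\frac\xi{4\ell}\in\Big[\frac12,1\Big].$$

These stages fit in the horizon because $2+\log_2U+\ell^2\le H$.

Call a state of the walk *interior* if $|\xi|<\ell$. At such a state, action $0$ moves up or down by one with equal probability, and action $1$ moves down. Every other action leads to an absorbing failure state with no reward, with one exception.

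Each context has a *key*, consisting of a branch, a tag and an action in $\{2,\dots,k+1\}$. The interior states with that branch and tag are the *key states*, and there the key action moves up. An instance is a choice of one key per context. There are $B^m\le n^m\le K$ instances.

*The log.* The behavior policy chooses actions $0$ and $1$ equally in the tree, and action $0$ at all other noninterior states. Labels are correct unless stated otherwise.

Suppose first that $c_\eta\ge2/3$. At a key state, the behavior policy chooses the key action and action $1$ equally. At other interior states it chooses action $0$. At interior states, each of the actions $0,\dots,k+1$ receives a uniform label from that same set. This is allowed because $1/(k+2)\ge1-c_\eta$. Every interior record then consists of a uniform label, an independent fair step and a fresh tag.

If $c_\eta<2/3$, we arrange the following joint probabilities at every interior state.

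| Label | Step up | Step down |
|---|---|---|
| each of $2,\dots,k+1$ | $p(1-c)$ | $p(1-c)$ |
| $1$ | $pc$ | $pc+q$ |
| $0$ | half of the remainder | half of the remainder |

At a non-key state, choose action $1$ with probability $q$ and label it correctly. At a key state, choose the key action with probability $p$ and action $1$ with probability $p(1-c)/c$, and swap their labels with probability $c$. Since $p(1-c)^2/c=pc+q$, this produces exactly the rows of these two labels.

At both kinds of state, the mass still missing from each row is symmetric between up and down. It is supplied by action $0$ with a suitable label distribution. That action has probability at least $7/8$ and mislabeled mass at most $2kp=c/4$, so its mislabeling rate is at most $c$.

In both cases, the log distribution is independent of the keys. The logged walk moves up with probability $(1-q)/2$.

*The optimal policy.* By backward induction, the optimal value averaged over the tag is nondecreasing in the position. An optimal policy therefore enters the key branch, plays the key action at key states, and otherwise plays action $0$ during the walk. Its walk moves up with probability $(1+1/M)/2$.

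Let $\tau\le\ell^2$ be the number of moves it makes, and let $\xi_\tau$ be its final position. Each move increases $\xi^2$ in conditional expectation by $1+2\xi/M\le3$. Hence $\mathbb E\xi_\tau^2\le3\mathbb E\tau$. Since $\xi_\tau^2+\tau\ge\ell^2$ always, $\mathbb E\tau\ge\ell^2/4$. The optimal value in every context is thus $3/4+\Delta$, where

$$\Delta=\frac{\mathbb E\tau}{4\ell M}\ge\frac\ell{16M}\ge\frac1{32}\sqrt{\frac{mT}n}.\tag{16}$$

To check coverage, pair up steps with down steps in a path of positions. There are at most $\lfloor\ell^2/2\rfloor$ pairs and at most $\ell$ unpaired steps. Since $q\le1/(2\ell)$ and $M\ge\ell$, the probability ratio of the path under the optimal and logged walks is at most

$$(1-q^2)^{-\lfloor\ell^2/2\rfloor}\Big(\frac{1+1/M}{1-q}\Big)^\ell\le\frac87\cdot2\exp(1)<7.$$

Under both policies, the current tag is uniform and independent of that path. The behavior policy enters the key branch with probability $1/U$ and takes each required action with probability at least $p$. The concentrability is therefore at most $7U/p\le C$.

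*The regret.* Draw the keys independently and uniformly, and fix a context. A *trial* is a play of an action in $\{2,\dots,k+1\}$ at an interior state of that context. It tests one possible key. Call the context *open* at the start of an episode if it has had fewer than $B/2$ trials and all of them failed.

Condition on a past in which the context is open, and on the context being drawn. Its key is then uniform over more than $B/2$ untested possibilities. Until the first trial, the episode evolves independently of the key. Let $\psi$ be the probability that a trial is made. The probability of a successful first trial is at most $2\psi/B\le\psi/4$.

Until a trial or a failure, $3/4+\xi/(4\ell)$ is a supermartingale with values in $[1/2,1]$. By optional stopping, episodes without a trial contribute at most $3/4-\psi/2$ to the expected return. A failed trial gives return zero. The expected return is therefore at most $3/4-\psi/4$, and the conditional regret is at least $\Delta+\psi/4$. When the context is not open, the conditional regret is nonnegative.

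Let $F$ be the expected number of episodes that start with the context open and contain a trial in it. The context closes through a success with probability at most $2F/B$. By Markov's inequality, it closes through failures with probability at most $2F/B$. In each episode it is drawn with probability $1/m$, independently of the past. Its total contribution to the regret is thus at least

$$\frac{\Delta n}m\Big(1-\frac{4F}B\Big)_++\frac F4\ \ge\ \min\Big\{\frac{\Delta n}m,\frac B{16}\Big\}\ \ge\ \frac1{32}\sqrt{\frac{Tn}m},$$

where the last step uses (15) and (16).

Summing over the contexts, the average regret over the family is at least $\sqrt{Tnm}/32$. The bounds $T\ge c_\eta C\Gamma/1344$ and $m\ge\log K/(2\log n)$ give (13). □

## 4 Finite-Sample Analysis

The log now consists of $N$ independent trajectories. Theorem 7 continues to apply, since a learner that knows the log distribution can simulate them. We extend the upper bound.

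### 4.1 Stable Classes

Let $N_s$ be the number of visits to $s$, let $\hat\mu_s=N_s/N$, and let $\hat Q_s$ be the empirical record distribution. Let $N_{\rm nb}$ be a known bound on the number of outcomes that the behavior policy can produce from one state. Put

$$\iota=|A|N_{\rm nb}\log(N+1)+\log(n|S|),\qquad\hat E_{js}=\big\{e\in E_{js}:d_{\rm H}^2(Q^e,\hat Q_s)\le\iota/N_s\big\},$$

with $\hat E_{js}=E_{js}$ if $N_s=0$. Run the algorithm with these inputs and the same $\theta$. If every hypothesis is discarded, act arbitrarily.

**Theorem 8** *For an $(L,\delta)$-stable class, with the expectation also taken over the log,*

$${\rm Reg}_n\le54\sqrt{C\Gamma n\log K}+64|A|\log K+1+nC|A|\Big(3L\sqrt{\frac{\iota H|S|}N}+H\delta\Big).$$

**Remark 3** The number of states appears only in a term that vanishes as $N\to\infty$. No minimum number of visits to any state or action is required.

**Proof** We use the following bound from the method of types [6, Theorem 11.2.1]. If $\hat Q$ is the empirical distribution of $m$ independent samples from a distribution $Q$ on $d$ points, then

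$$\mathbb P\big({\rm KL}(\hat Q\|Q)>u\big)\le(m+1)^d\exp(-mu).$$

A trajectory visits each state at most once. Given $N_s$, the records at $s$ are therefore independent samples from $Q_s$, whose support has at most $|A|N_{\rm nb}$ points. By a union bound, with probability at least $1-1/n$, we have $d_{\rm H}^2(Q_s,\hat Q_s)\le\iota/N_s$ at every visited state. On this event, (C1) holds. Its complement contributes at most $1$ to the regret.

By (3) and the triangle inequality, (C2) holds with $\varepsilon_s=2L\sqrt{\iota/N_s}+\delta$. Since $\sum_sN_s=NH$ and $\sum_s\mu_s=H$, Cauchy–Schwarz gives

$$\bar\varepsilon\le2L\sqrt{\frac{\iota H|S|}N}+H\delta,\qquad\mathbb E\|\mu-\hat\mu\|_1\le\sum_s\sqrt{\frac{\mu_s}N}\le\sqrt{\frac{H|S|}N}.$$

Apply Theorem 6 conditionally on the log and take expectations. □

### 4.2 An Unknown Confusion Matrix

The slack $\delta$ allows continuous families of hypotheses. In the following case, nothing is assumed about the transitions, and the learner needs no estimate of the noise matrix.

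**Corollary 9** *Suppose $c_\eta<1/2$ and $\eta_{saz}$ does not depend on $s$ but is otherwise unknown. Put $M=\lceil2nC|A|^2H\Lambda\rceil$. There is a learner with*

$${\rm Reg}_n\le54\sqrt{C|A|^3\Lambda\,n\log M}+64|A|^3\log M+2+12\,nC|A|\Lambda\sqrt{\frac{\iota H|S|}N}.$$

**Proof** Cover $[0,1]^{A\times A}$ by $K=M^{|A|^2}$ closed cubes of side $1/M$. Let $E_{js}$ consist of all explanations whose noise matrix lies in cube $j$. By Lemma 1, this class is $(4\Lambda,\delta)$-stable with $\delta=2\Lambda|A|/M$. Apply Theorem 8, using $\Gamma\le|A|\Lambda$ and $nC|A|H\delta\le1$. □

## 5 Conclusion and Discussion

The error left by action noise can be removed during deployment at a cost of order $\sqrt{C\Gamma n\log K}$. This rate is optimal up to a logarithmic factor at noise levels bounded away from zero. The offline data pay for the size of the environment, and the online episodes pay for resolving the actions.

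The threshold $c_\eta=1/2$ has a simple interpretation. Below it, the labels control the drift of the value function under each logged action, and the total drift is bounded independently of the horizon. At or above it, opposite drifts can cancel in the log. Only the total movement of the values is then controlled, and that can be of order $\sqrt H$.

Several questions remain open.

- The lower bound loses a factor $\sqrt{c_\eta}$, so the sharp rate as $c_\eta\to0$ is not determined.
- The lower bound concerns regret. Fewer episodes may suffice if only the final policy matters.
- The algorithm takes $C$ as an input and enumerates states and hypotheses, so it is not computationally efficient for large classes.
- The offline term in Theorem 8 has not been optimized. It would be useful to replace its dependence on $|S|$ by the complexity of a class of next-state predictors.
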